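# Accelerated Variance Reduction Is Optimal for Every Oracle up to $\sqrt d$ Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated variance reduced methods such as Katyusha and ASVRG minimize an average of $n$ smooth convex functions with condition number $\kappa\ge n$ using about $\sqrt{n\kappa}$ component gradients. We ask whether a stronger way of accessing the components can do better. We let a call to a component return an arbitrary function of that component and of the history, written with polynomially many bits. In dimension $d$, we prove that halving the objective gap still takes $\Omega(\min\{\sqrt{n\kappa},\,n\,d^{1/2-o(1)}\})$ calls. We also prove that distributed protocols with any polynomial bandwidth need $\Omega(\min\{\sqrt\kappa,\,d^{1/2-o(1)}\})$ rounds. The exponent $1/2$ cannot be increased, since two machines can always finish in $\widetilde O(\sqrt d)$ rounds. The results extend to non-strongly convex and non-smooth objectives. The main tool is a stable encoding of $N$ steps of pointer chasing by linear inequalities in only $N^{2+o(1)}$ variables.

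## 1. Introduction

We study the composite finite-sum problem

$$
\min_{x\in\mathbb R^d}\;F(x):=\frac1n\sum_{i=1}^n f_i(x)+g(x), \tag{1}
$$

where the components $f_i$ are convex and $g$ is a known convex regularizer. Suppose that each $f_i$ is $L$-smooth and $g$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. SVRG and its proximal version (Johnson and Zhang, 2013; Xiao and Zhang, 2014) halve the objective gap with $O(n+\kappa)$ component gradients. Katyusha (Allen-Zhu, 2018) and ASVRG (Shang et al., 2018) need only $O(n+\sqrt{n\kappa})$. Shang et al. close by asking whether the best complexities can also be reached in distributed settings.

What is best there depends on what a machine may do. The matching lower bound of Woodworth and Srebro (2016) covers gradient and proximal oracles in high dimension, and they note that an improvement might come from a stronger oracle. A machine that stores $f_i$ is such an oracle. It can return a Hessian, solve any local problem, or select the most useful part of its data.

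Earlier lower bounds do not cover this freedom.

- Arjevani and Shamir (2015) proved that $\sqrt\kappa$ rounds are needed under a structural assumption on local computation, and asked for multi-round bounds without it. Structural assumptions also appear in the bounds for second-order methods (Arjevani and Shamir, 2017) and compressed gradients (He et al., 2023). A quadratic instance cannot work for general polynomial bandwidth, because $O(d^2)$ numbers describe a whole component.
- Unconditional results (Tsitsiklis and Luo, 1987; Vempala et al., 2020; Korhonen and Alistarh, 2021; Ghadiri et al., 2024) bound the total number of bits. They leave open a single round of polynomial size.

The dimension matters as well. Interior point methods solve linear programs in $\widetilde O(\sqrt d)$ iterations (Lee and Sidford, 2014), and they can be distributed (Ghadiri et al., 2024). For local oracles, Nemirovski (1994) showed that about $d^{1/3}$ parallel rounds are necessary. Bubeck et al. (2019) improved this to about $\sqrt d$ by adding a wall function that hides future directions from the queries. That wall is built from the hidden directions themselves, so it hides nothing from a machine that holds it.

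**Our Contributions.** We show that no oracle improves on accelerated variance reduction, at constant relative accuracy, until the number of passes reaches essentially $\sqrt d$.

- We encode $N$ steps of pointer chasing by homogeneous linear inequalities in $N^{2+o(1)}$ variables. The encoding tolerates a constant total violation. A direct use of nearly orthogonal vectors needs about $N^3$ variables.
- We prove a lower bound of $\Omega(\min\{\sqrt{n\kappa},\,n\,d^{1/2-o(1)}\})$ calls for arbitrary randomized protocols. It holds even when $n$ and the reply length are as large as $\exp(d^{o(1)})$. For $n\lesssim\kappa\le n\,d^{1-o(1)}$ it matches ASVRG up to an absolute constant.
- We prove the analogous bounds for the other three standard classes of (1), and for synchronous rounds (Table 1). For two machines with polynomial bandwidth, the round complexity is $\min\{\sqrt\kappa,\sqrt d\}$ up to subpolynomial factors.

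**Table 1.** Bounds for the four cases of Section 2, with $D=d^{1/2-o(1)}$. The ASVRG column shows the leading term. The bounds on calls require $\min\{N_*,D\}$ to exceed an absolute constant in Cases 1 and 2, and a constant times $n\log n$ in Cases 3 and 4.

| Case | Passes $N_*$ | ASVRG calls | Calls, any oracle | Rounds, any protocol |
|---|---|---|---|---|
| 1 | $\sqrt{L/(n\mu)}$ | $O(nN_*)$ | $\Omega(n\min\{N_*,D\})$ | $\Omega(\min\{\sqrt{L/\mu},D\})$ |
| 2 | $R\sqrt{L/(n\varepsilon)}$ | $O(nN_*)$ | $\Omega(n\min\{N_*,D\})$ | $\Omega(\min\{R\sqrt{L/\varepsilon},D\})$ |
| 3 | $G/\sqrt{n\mu\varepsilon}$ | $O(nN_*)$ | $\Omega(n\min\{N_*,D\})$ | $\Omega(\min\{G/\sqrt{\mu\varepsilon},D\})$ |
| 4 | $GR/(\sqrt n\,\varepsilon)$ | $O(nN_*)$ | $\Omega(n\min\{N_*,D\})$ | $\Omega(\min\{GR/\varepsilon,D\})$ |

## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean and $t_+=\max\{t,0\}$. We write $x^\star$ for a minimizer of (1) and $F^\star=F(x^\star)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it stays convex after subtracting $\frac\mu2\|x\|^2$. We use the same four cases as Shang et al. (2018).

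- Case 1: each $f_i$ is $L$-smooth and $g$ is $\mu$-strongly convex.
- Case 2: each $f_i$ is $L$-smooth and $\|x^\star\|\le R$.
- Case 3: each $f_i$ is $G$-Lipschitz and $g$ is $\mu$-strongly convex.
- Case 4: each $f_i$ is $G$-Lipschitz and $\|x^\star\|\le R$.

In Case 1 the goal is a point $\widehat x$ with $F(\widehat x)-F^\star\le\frac12(F(0)-F^\star)$. In the other cases it is $F(\widehat x)-F^\star\le\varepsilon$.

**Definition 1 (Protocols).** Machine $i$ knows $f_i$, and everyone knows $g$. In a *call*, a coordinator selects a machine based on the history. That machine replies with $B$ bits, which may be any function of $f_i$ and the history. In a *round*, all machines reply. At the end the coordinator outputs $\widehat x$. Computation, shared randomness and messages from the coordinator are free. A protocol *solves* a case if it reaches the goal with probability at least $2/3$ on every instance. Its cost is its worst-case number of calls or rounds.

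With $B$ polynomial, this covers finite-precision gradients, proximal points, derivatives of any constant order, and arbitrary local solvers.

We assume $n\ge2$, $d\ge8$ and $B\ge1$, and set

$$
D=D(n,d,B):=\sqrt d\;\exp\!\Big(-C_0\sqrt{\ln d\cdot\ln\ln(ndB)}\Big), \tag{2}
$$

where $C_0$ is a sufficiently large absolute constant. Thus $D=d^{1/2-o(1)}$ whenever $nB\le\exp(d^{o(1)})$.

## 3. The Hard Finite Sums

We start from a discrete problem that needs many calls. We then express it by linear inequalities and penalize their violation.

### 3.1 Pointer Chasing with Hidden Owners

Let $r=\lceil 40+3\log_2(ndB)\rceil$ and $\mathcal S=\{0,1\}^r$. Fix an integer $N\ge2$. Split the machines into two groups, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. One group handles the even layers $j\in\{2,\dots,N\}$ and the other handles the odd layers.

For each layer $j$ and each $e\in\mathcal S$, the *entry* $(j,e)$ consists of a uniformly random *value* $\pi_j(e)\in\mathcal S$ and a uniformly random *owner* in the group of layer $j$. All these choices are independent. The input of a machine is the list of entries that it owns, with their values.

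Put $z_1=0$ and $z_j=\pi_j(z_{j-1})$. The task is to output $\beta(z_N)$, where $\beta(e)\in\{\pm1\}$ encodes the first bit of $e$.

For two machines this is classical pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020). Related round-elimination arguments were applied to linear programs in fixed dimension by Assadi et al. (2019).

### 3.2 Encoding by Linear Inequalities

A first attempt, in the spirit of Nemirovski (1994), gives each layer a vector variable. Each pointer has a unit *key*, and distinct keys have correlation at most $c$. An inequality passes the correlation with the key of $e$ in one layer to the key of $\pi_j(e)$ in the next. Entries off the path force a slack of order $c$ in every step. This requires $c\lesssim1/N$, hence about $N^2$ coordinates per layer and $N^3$ in total.

We replace the fixed slack by a *mass* variable, so that the intended solution loses nothing. Extra mass could now be used to break the chain. To prevent this, a *budget* ties the mass in a block of layers to the signal entering that block. Budgets that belong to wrong pointers must do no harm, so each pointer places its mass at its own *addresses*. We apply this idea recursively.

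Fix an integer $H\ge1$ and a power of two $\ell\ge2$ such that

$$
N\le M:=\ell^H,\qquad (4\rho\ell)^{2H+2}\le d,\qquad\text{where }\rho:=(H+1)r. \tag{3}
$$

Extend the path by $z_j=z_N$ for $N<j\le M$. Define

$$
c=\frac1{4\ell(4\rho)^H},\qquad \theta=\min\Big\{1,\frac{2\rho}\ell\Big\},\qquad \gamma_0=\frac{2c}{1-c},
$$

and, for $0\le h<H$ and $1\le p\le\ell$,

$$
\Gamma_h=(1+\gamma_h)^\ell-1,\qquad \gamma_{h+1}=\theta\,\Gamma_h,\qquad \omega_{h,p}=\frac{\gamma_h(1+\gamma_h)^{\ell-p}}{\Gamma_h}. \tag{4}
$$

The weights $\omega_{h,1},\dots,\omega_{h,\ell}$ sum to one.

#### 3.2.1 States and Addresses

The *blocks* of height $h$ are the consecutive intervals of length $\ell^h$ that partition $\{1,\dots,M\}$. Layers are blocks of height $0$, and the *root* has height $H$. A block $I$ of positive height has children $I_1,\dots,I_\ell$, in increasing order.

Given any sequence in $\mathcal S^M$, the *state* of $I$ lists the terms with index $\min J$ for all blocks $J\supseteq I$, from the root down. It has at most $\rho$ bits. Let $\Sigma_j$ be the set of states that layer $j$ can have. Two facts follow from the definition.

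- **(S1)** The state of layer $j$ is determined by the state $\sigma$ of layer $j-1$ and the $j$-th term $e'$. Indeed, a block containing $j$ either contains $j-1$ or starts at $j$. We write this state as $\mathrm{next}_j(\sigma,e')$.
- **(S2)** The states of $I$ and of layer $\min I$ determine each other.

Let $\xi_1,\dots,\xi_\ell$ be the elements of the field $\mathbb F_\ell$. For a state $\sigma$, let $q_\sigma$ be the polynomial over $\mathbb F_\ell$ whose coefficients are the bits of $\sigma$. The root has the empty address. If $I$ has address $\alpha$ and state $\sigma$, then $I_p$ has address $(\alpha,q_\sigma(\xi_p))$.

The state of a block therefore determines its own address and those of its children. Two different states of $I$ give the same last symbol to fewer than $\rho$ children. This is the usual Reed–Solomon design (Kautz and Singleton, 1964).

#### 3.2.2 Variables and Inequalities

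Let $k=\lceil3\rho/c^2\rceil$. Fix unit keys $u_\sigma\in\mathbb R^k$, for $\sigma\in\mathcal S^{H+1}$, with $|\langle u_\sigma,u_{\sigma'}\rangle|\le c$ whenever $\sigma\ne\sigma'$. The variables are:

- a mass $m_{I,\alpha}\in\mathbb R$ for each block $I$ of height $h$ and each $\alpha\in\mathbb F_\ell^{H-h}$;
- a vector $w_{j,\alpha}\in\mathbb R^k$ for each layer $j$ and each $\alpha\in\mathbb F_\ell^H$;
- an output coordinate $o$.

We denote the mass of the root by $a$. For a state $\sigma\in\Sigma_j$ with address $\alpha$, define the linear forms

$$
\mathrm{in}_{j,\sigma}=\frac{\langle u_\sigma,w_{j,\alpha}\rangle+c\,m_{j,\alpha}}{1+c},\qquad
\mathrm{out}_{j,\sigma}=\frac{\langle u_\sigma,w_{j,\alpha}\rangle-c\,m_{j,\alpha}}{1-c}. \tag{5}
$$

The family $\mathcal L_j(e,e')$ of *links* consists of

$$
\mathrm{out}_{j-1,\sigma}\le\mathrm{in}_{j,\mathrm{next}_j(\sigma,e')}\qquad\text{for all }\sigma\in\Sigma_{j-1}\text{ with last term }e. \tag{6}
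$$

The *public* family $\mathcal P$ consists of the following inequalities.

1. **Start.** $a\le\mathrm{in}_{1,(0,\dots,0)}$.
2. **Budgets.** Take any block $I$ of height $h+1$ and any $\sigma\in\Sigma_{\min I}$. Let $\alpha,\alpha_1,\dots,\alpha_\ell$ be the addresses that $\sigma$ determines for $I,I_1,\dots,I_\ell$. Then
$$
\sum_{p=1}^\ell\omega_{h,p}\,m_{I_p,\alpha_p}\le(1-\theta)\,\mathrm{in}_{\min I,\sigma}+\theta\,m_{I,\alpha}. \tag{7}
$$
3. **Padding.** The links $\mathcal L_j(e,e)$ for $N<j\le M$ and $e\in\mathcal S$.
4. **Output.** $2\,\mathrm{out}_{M,\sigma}-a\le\beta(e)\,o$ for each $\sigma\in\Sigma_M$, where $e$ is the last term of $\sigma$.

We view these variables as functions of $x\in\mathbb R^d$. The variable $a$ and the masses and vectors of layers $1,\dots,N$ are coordinates of $x$. Every other scalar variable is $2\sqrt M$ times a coordinate of $x$. Unused coordinates appear in no inequality. Each inequality is written as $\lambda(x)\le0$, where $\lambda$ is its left side minus its right side.

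### 3.3 The Objective

Let $P$ be the cone defined by $\mathcal P$. Let $K_i\subseteq P$ be the cone that also obeys $\mathcal L_j(e,\pi_j(e))$ for every entry $(j,e)$ owned by machine $i$. For a parameter $b>0$, set

$$
f_i(x)=\frac L2\,\mathrm{dist}(x,K_i)^2\quad\text{or}\quad f_i(x)=G\,\mathrm{dist}(x,K_i),
$$

$$
g(x)=\frac b{6N}\|x\|^2-b\min\{a(x),1\}. \tag{8}
$$

The first choice of $f_i$ is convex and $L$-smooth, and the second is convex and $G$-Lipschitz. The regularizer is a ridge term plus a hinge on one coordinate, so its proximal map is explicit.

## 4. Lower Bound Analysis

Two lemmas drive all the results. Proofs are in the appendices. The first lemma says that the encoding is consistent and stable.

**Lemma 2.** *Parameters satisfying (3) exist whenever $2\le N\le D$. For any parameters satisfying (3), the construction fits in $\mathbb R^d$, and the following hold for all maps $\pi_2,\dots,\pi_N$.*

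*(a) Some $x^\circ$ with $a(x^\circ)=1$ and $\|x^\circ\|^2\le3N$ satisfies $\mathcal P$ and all the links $\mathcal L_j(e,\pi_j(e))$.*

*(b) There are links $\lambda_j\in\mathcal L_j(z_{j-1},z_j)$, $2\le j\le N$, such that $\sum_j\lambda_j(y)^2\le5\|y\|^2$ for all $y$. Moreover, every $x$ with $\beta(z_N)\,o(x)\le0$ satisfies*

$$
\sum_{j=2}^N\lambda_j(x)_++\sum_{\lambda\in\mathcal P}\lambda(x)_+\;\ge\;\frac{a(x)_+}4.
$$

The second lemma says that the coordinator must search for the owners of the path one after another.

**Lemma 3.** *Let $2\le N\le\sqrt d$. A protocol with at most $nN/4800$ calls outputs $\beta(z_N)$ with probability at most $0.55$.*

### 4.1 Analysis for Strongly Convex Objectives

**Theorem 4.** *Let $N$ be an integer with*

$$
2\le N\le\min\Big\{D,\;\frac1{45}\sqrt{\frac L{n\mu}}\Big\}.
$$

*Every protocol that solves Case 1 in $\mathbb R^d$ makes more than $nN/4800$ calls.*

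Taking $N$ as large as possible gives the main result.

**Corollary 5.** *Suppose that $\kappa\ge8100\,n$, that $nB\le\exp(d^{o(1)})$, and that $d$ is large. Then solving Case 1 takes*

$$
\Omega\big(\min\{\sqrt{n\kappa},\;n\,d^{1/2-o(1)}\}\big)
$$

*calls. For $\kappa\le nD^2$, this matches the $O(\sqrt{n\kappa})$ gradient calls of ASVRG up to an absolute constant.*

Upper bounds are stated, as usual, for replies that consist of real numbers. Each step of ASVRG is a Lipschitz function of earlier replies. For polynomially bounded data, polynomially many bits per number therefore make rounding negligible.

### 4.2 Analysis for Non-Strongly Convex Objectives

**Theorem 6.** *Let $N$ be an integer with $2\le N\le\min\{D,\frac R{90}\sqrt{L/(n\varepsilon)}\}$. Every protocol that solves Case 2 in $\mathbb R^d$ makes more than $nN/4800$ calls.*

Thus the bound $\Omega(R\sqrt{nL/\varepsilon})$ holds for every oracle once $LR^2/(n\varepsilon)\le d^{1-o(1)}$. For gradient and proximal oracles, Woodworth and Srebro (2016, Theorem 7) obtain it in a dimension of order $(LR^2/\varepsilon)^2$, up to a logarithm.

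## 5. Extensions

### 5.1 Non-Smooth Settings

**Theorem 7.** *Let $N$ be an integer with $2n\ln(100n)\le N\le D$. More than $nN/4800$ calls are needed*

- *to solve Case 3, if $N\le G/(111\sqrt{n\mu\varepsilon})$;*
- *to solve Case 4, if $N\le GR/(222\sqrt n\,\varepsilon)$.*

ASVRG attains these rates through the proximal maps of the components. In this range, no stronger oracle improves them.

### 5.2 Synchronous Rounds

**Corollary 8.** *Let $N_*'$ be $\sqrt{L/\mu}$, $R\sqrt{L/\varepsilon}$, $G/\sqrt{\mu\varepsilon}$ or $GR/\varepsilon$ in Cases 1 to 4, respectively. For every $n\ge2$, solving the case takes $\Omega(\min\{N_*',D(2,d,nB)\})$ rounds, provided this minimum exceeds an absolute constant.*

Apart from the factor $\log(1/\varepsilon)$ in Case 1, these are the bounds of Arjevani and Shamir (2015) for unrelated local functions. Here they hold without a structural assumption and with arbitrary polynomial bandwidth.

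The next statement is a standard consequence of interior point theory. It shows that the exponent $1/2$ in (2) is the best possible.

**Proposition 9.** *Suppose that $\|x^\star\|\le R$, that each $f_i+g$ is $G$-Lipschitz on the ball of radius $R$, and that $\varepsilon\le GR$. Then $O(\sqrt{nd}\,\log(ndGR/\varepsilon))$ rounds suffice for accuracy $\varepsilon$, with $O(d^2)$ numbers per reply.*

For two machines, one of two classical methods is therefore always optimal up to subpolynomial factors. It is accelerated gradient descent when $\kappa\le d$, and the barrier method when $\kappa\ge d$ and the data are polynomially bounded.

### 5.3 Linear Predictors

The same barrier at $\sqrt d$ appears for explicit data sets of polynomial size.

**Corollary 10.** *For all constants $\delta\in(0,\frac12)$ and $c_1\ge1$ there is $c_2$ such that the following holds for large $d$ and $n,B\le d^{c_1}$. Let each $f_i$ be an average of at most $d^{c_2}$ losses $(\langle v,x\rangle+t)_+$ with $\|v\|,|t|\le1$. Minimizing $\frac1n\sum_if_i$ over the unit ball to accuracy $d^{-c_2}$ takes $\Omega(n\,d^{1/2-\delta})$ calls and $\Omega(d^{1/2-\delta})$ rounds.*

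These problems are linear programs. The exponent matches the iteration count of Lee and Sidford (2014).

## 6. Conclusions

Up to essentially $\sqrt d$ passes, the number of component accesses made by accelerated variance reduction cannot be reduced by Hessians, local solvers, or any other reply of polynomial length. The reason is geometric. A stable convex problem in $d$ variables can carry a sequential computation of depth $d^{1/2-o(1)}$.

Several points are not settled here. The threshold $D$ falls short of $\sqrt d$ by a subpolynomial factor. Theorem 4 treats constant relative accuracy and does not give the factor $\log(1/\varepsilon)$. Theorem 7 needs at least about $n\log n$ passes. Finally, we have not given a matching upper bound for general convex components when $n$ is large and $\kappa>nd$.

## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *J. Mach. Learn. Res.*, 18, 2018.

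Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. In *ICML*, 2017.

S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In *STOC*, 2024.

Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? In *NeurIPS*, 2023.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

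W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 10, 1964.

J. H. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. In *NeurIPS*, 2021.

Y. T. Lee and A. Sidford. Path finding methods for linear programming. In *FOCS*, 2014.

Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Math. Oper. Res.*, 46, 2021.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10, 1994.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22, 1993.

J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, 2001.

F. Shang, L. Jiao, K. Zhou, J. Cheng, Y. Ren, and Y. Jin. ASVRG: Accelerated proximal SVRG. In *ACML*, 2018.

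J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 3, 1987.

S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In *SODA*, 2020.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 24, 2014.

A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 29, 2020.

## Appendix A. Proof of Lemma 2

### A1. Parameters and Dimension

Suppose $2\le N\le D$. Since $\ln r=O(\ln\ln(ndB))$ and $C_0$ is large, $D\ge2$ implies $r<d$. Take

$$
H=\Big\lceil\sqrt{\ln d/\ln r}\,\Big\rceil,\qquad y=\frac{d^{1/(2H+2)}}{8\rho}.
$$

Then $H+1\le r$, so $\rho\le r^2$, and

$$
y^H=\sqrt d\,\exp\Big(-\frac{\ln d}{2H+2}-H\ln(8\rho)\Big)\ge\sqrt d\,e^{-O(\sqrt{\ln d\,\ln r})}\ge D .
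$$

In particular $y>1$. The power of two $\ell\in[y,2y)$ satisfies (3).

Now take any parameters satisfying (3). Draw the $2^\rho$ keys independently from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, some pair has correlation above $c$ in absolute value with probability at most $4^\rho e^{-kc^2/2}<1$. So suitable keys exist.

There are at most $2\ell^{2H}$ masses and $k\ell^{2H}$ vector coordinates. The total number of variables is at most

$$
\ell^{2H}(k+3)\le49\rho\,\ell^{2H+2}(4\rho)^{2H}\le(4\rho\ell)^{2H+2}\le d .
$$

We next show that $\gamma_h\le3c(4\rho)^h$ for $0\le h\le H$. This holds for $h=0$. If it holds for some $h<H$, then $\ell\gamma_h\le1/4$. Hence $\Gamma_h\le2\ell\gamma_h$ and $\gamma_{h+1}\le4\rho\gamma_h$, which completes the induction. Summing gives $\ell\sum_{h<H}\gamma_h\le c\ell(4\rho)^H=1/4$. Therefore

$$
\gamma_H\le1,\qquad A_h:=\prod_{h'<h}(1+\gamma_{h'})^\ell\le2,\qquad\omega_{h,p}\le\frac2\ell. \tag{9}
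$$

The last bound holds because the $\ell$ weights sum to one and differ by a factor of at most $2$.

### A2. Proof of Part (a)

Call the states and addresses determined by the path $z_1,\dots,z_M$ *true*. Let $\sigma_j$ be the true state of layer $j$. Define $x^\circ$ as follows:

- $m_{I,\alpha}=1$ at the true address of each block $I$;
- $w_{j,\alpha}=u_{\sigma_j}$ at the true address of each layer $j$;
- $o=\beta(z_N)$, and all other variables are zero.

The unscaled coordinates contribute $2N+1$ to $\|x^\circ\|^2$. The squares of the other variables sum to at most $4M$, so they contribute at most $1$. Thus $\|x^\circ\|^2\le3N$.

At $x^\circ$ we have

$$
\mathrm{in}_{j,\sigma_j}=\mathrm{out}_{j,\sigma_j}=1,\qquad \mathrm{out}_{j,\sigma}\le0\le\mathrm{in}_{j,\sigma}\quad\text{for }\sigma\ne\sigma_j. \tag{10}
$$

Indeed, if $\sigma\ne\sigma_j$ has a false address, both forms vanish. If it has the true address, use $|\langle u_\sigma,u_{\sigma_j}\rangle|\le c$.

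*Links and padding.* For the true state, (6) reads $1\le1$. For a false state, its left side is nonpositive and its right side is nonnegative.

*Start and output.* The start inequality and the output inequality of the true state hold with equality. For a false state, $2\,\mathrm{out}_{M,\sigma}-a\le-1\le\beta(e)\,o$.

*Budgets.* For the true state, (7) reads $1\le1$. Let $\sigma$ be false, so that $(1-\theta)\,\mathrm{in}_{\min I,\sigma}\ge0$. There are two possibilities.

- If $\alpha$ is a false address, then so is every $\alpha_p$. All the masses in (7) vanish.
- If $\alpha$ is true, then $m_{I,\alpha}=1$. By (S2), $\sigma$ gives $I$ a false state, so fewer than $\rho$ of the $\alpha_p$ are true. By (9), the left side of (7) is at most $\min\{1,2\rho/\ell\}=\theta$.

In both cases (7) holds.

### A3. Proof of Part (b)

Let $\lambda_j=\mathrm{out}_{j-1,\sigma_{j-1}}-\mathrm{in}_{j,\sigma_j}$. For $j\le N$, each form in (5) depends only on the coordinates $y^{(j)}$ of layer $j$. Its norm is at most $\sqrt{1+c^2}/(1-c)\le1.1$. Hence

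$$
\sum_{j=2}^N\lambda_j(y)^2\le2.42\sum_{j=2}^N\big(\|y^{(j-1)}\|^2+\|y^{(j)}\|^2\big)\le5\|y\|^2 .
$$

Fix any $x$. Write $\mathrm{in}_j$, $\mathrm{out}_j$ and $m_I$ for the values at $x$, taken at the true states and addresses. Let $V(I)$ be the total violation at $x$ of the true links between layers of $I$ and of the true budgets of blocks contained in $I$. We claim that every block $I$ of height $h$ satisfies

$$
\mathrm{out}_{\max I}\ge(1+\gamma_h)\,\mathrm{in}_{\min I}-\gamma_h\,m_I-A_hV(I). \tag{11}
$$

For $h=0$, (5) gives the identity $\mathrm{out}_j=(1+\gamma_0)\,\mathrm{in}_j-\gamma_0m_j$.

Suppose (11) holds at height $h$, and let $I$ have height $h+1$. Let $v_p$ be the violation of the true link from $I_p$ to $I_{p+1}$, with $v_\ell=0$. Then $\mathrm{in}_{\min I_{p+1}}\ge\mathrm{out}_{\max I_p}-v_p$. Chaining this with (11) for $I_1,\dots,I_\ell$ and using (4) gives

$$
\mathrm{out}_{\max I}\ge(1+\Gamma_h)\,\mathrm{in}_{\min I}-\Gamma_h\sum_p\omega_{h,p}\,m_{I_p}-(1+\Gamma_h)\sum_p\big(A_hV(I_p)+v_p\big).
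$$

If $v$ is the violation of the true budget of $I$, then

$$
\sum_p\omega_{h,p}\,m_{I_p}\le(1-\theta)\,\mathrm{in}_{\min I}+\theta m_I+v .
$$

Substitute this bound. The coefficient of $\mathrm{in}_{\min I}$ becomes $1+\theta\Gamma_h=1+\gamma_{h+1}$, and that of $m_I$ becomes $-\gamma_{h+1}$. Each violation is multiplied by at most $(1+\Gamma_h)A_h=A_{h+1}$. This proves (11).

Apply (11) to the root. Let $v_{\rm s}$ and $v_{\rm o}$ be the violations of the start inequality and of the true output inequality. By (9),

$$
\mathrm{out}_M\ge a-2v_{\rm s}-2V(\text{root}),
$$

and therefore

$$
\beta(z_N)\,o\;\ge\;2\,\mathrm{out}_M-a-v_{\rm o}\;\ge\;a-4\big(v_{\rm s}+v_{\rm o}+V(\text{root})\big).
$$

If $\beta(z_N)\,o\le0$, these violations sum to at least $a_+/4$. Each comes from a different inequality among $\lambda_2,\dots,\lambda_N$ and $\mathcal P$. $\blacksquare$

## Appendix B. Proof of Lemma 3

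The induction follows the usual pattern for pointer chasing. The additional step is to condition on all machines outside a small random set that contains the owner.

By averaging, we may assume that the protocol is deterministic and makes $T\le nN/4800$ calls. After it stops, let it keep calling the machines cyclically, with constant replies.

**Phases.** We add announcements by a referee, which the protocol ignores. In phase $j$, for $2\le j\le N$, the *current entry* is $(j,z_{j-1})$. When a machine is called, the referee first announces whether it owns the current entry. If it does, phase $j$ ends, and $\Pi_{j+1}$ denotes the transcript at that moment. The referee then announces $z_j$, and only then does the machine reply. The transcript $\Pi_2$ is empty.

A call is charged to the phase in which its announcement is made, so every phase has at least one call. All phases end within $T+nN\le2nN$ calls. Each $\Pi_j$ therefore has entropy at most $C:=N(4nB+r)$ bits. Put $\zeta=\sqrt{nC/2^r}$. The choice of $r$ and the bound $N\le\sqrt d$ give

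$$
N\zeta\le1/200 .
$$

Each symbol of the transcript is a function of the earlier symbols and of the input of one group. Hence the inputs of the two groups remain independent given $\Pi_j$.

**The current entry is nearly uniform.** For $j\ge2$, let $\eta_j$ be the expected total variation distance between the law of $z_j$ given $\Pi_{j+1}$ and the uniform law. Set $\eta_1=0$.

Fix $j$. Let its group have size $n'\ge n/3$, and fix $1\le q\le n'$. For a $q$-subset $Q$ of the group, let $Y_Q$ be the inputs of the other machines in the group. Let $E_{e,Q}$ be the event that the owner of $(j,e)$ is in $Q$. This event is determined by $Y_Q$. On it, let $t(e,Q)$ be the total variation distance between the law of the entry $(j,e)$ given $(\Pi_j,Y_Q)$ and the uniform law on $Q\times\mathcal S$.

Given $Y_Q$ alone, the entries owned in $Q$ are independent and uniform on $Q\times\mathcal S$. Superadditivity of mutual information and Pinsker's inequality give

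$$
\sum_{e\in\mathcal S}\mathbb E\big[\mathbf 1_{E_{e,Q}}\,t(e,Q)^2\big]\le C .
$$

Let $Q_e$ be a uniformly random $q$-subset of the group that contains the owner of $(j,e)$. Then $\mathbb E\,t(e,Q_e)^2$ is $n'/q$ times the average over $Q$ of $\mathbb E[\mathbf 1_{E_{e,Q}}t(e,Q)^2]$. By Cauchy–Schwarz,

$$
2^{-r}\sum_{e\in\mathcal S}\mathbb E\,t(e,Q_e)\le\zeta .
$$

Let $\bar t(\Pi_j,e)=\mathbb E[t(e,Q_e)\mid\Pi_j]\in[0,1]$. For $j\ge3$, the pointer $z_{j-1}$ is a function of $\Pi_j$ and the other group's input. By conditional independence, the expected distance for the current entry equals $\mathbb E\,\bar t(\Pi_j,z_{j-1})$. Replacing $z_{j-1}$ by a uniform pointer changes this by at most $\eta_{j-1}$. For $j=2$ the distance is zero.

Now write $Q=Q_{z_{j-1}}$. Learning $Q$ favors none of its members as the owner. We have thus shown:

> $(\ast)$ Given $\Pi_j$, $Q$, and the inputs of all machines outside $Q$, the current entry is within expected total variation distance $\eta_{j-1}+\zeta$ of uniform on $Q\times\mathcal S$.

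**Pointers stay hidden.** Take $q=1$. The owner does not reply during phase $j$, so $\Pi_{j+1}$ is a function of the variables conditioned on in $(\ast)$. By convexity, $\eta_j\le\eta_{j-1}+\zeta$. Hence $\eta_j\le(j-1)\zeta\le1/200$.

**Owners stay hidden.** Call phase $j$ *short* if it has at most $n'/400$ calls. This is impossible when $n'<200$. Otherwise take $q=200$.

The first member of $Q$ called in phase $j$ is a function of the variables conditioned on in $(\ast)$. It is therefore the owner with probability at most $1/200+1/200$.

On the other hand, fix inputs for which the phase is short. The other $199$ members of $Q$ are uniformly random. They avoid the machines called before the owner with probability at least

$$
1-\frac{199}{n'-1}\cdot\frac{n'}{400}\ge\frac12 .
$$

Thus phase $j$ is short with probability at most $1/50$.

**Conclusion.** By Markov's inequality, at least half of the $N-1$ phases are short with probability at most $1/25$. Otherwise the phases take more than

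$$
\frac N4\cdot\frac n{1200}\ge T
$$

calls, and the output is a function of $\Pi_{N+1}$. Any function of $\Pi_{N+1}$ equals $\beta(z_N)$ with probability at most $1/2+\eta_N$. The success probability is at most $1/2+1/200+1/25<0.55$. $\blacksquare$

## Appendix C. Proofs of Theorems 4, 6 and 7

Machine $i$ can build $f_i$ in (8) from its own entries. We run the optimization protocol and let $x'$ be the projection of its output $\widehat x$ onto the public cone $P$. We then guess that $\beta(z_N)$ is the sign of $o(x')$. By Lemma 3, it suffices to show that a wrong guess implies that $\widehat x$ misses the goal.

We have $F(0)=0$, and Lemma 2(a) gives $F^\star\le F(x^\circ)\le-b/2$. Also $F(x)\ge\frac b{6N}\|x\|^2-b$. Hence

$$
F(0)-F^\star\ge b/2,\qquad\|x^\star\|^2\le3N. \tag{12}
$$

Let $\tau=\|\widehat x-x'\|$ and $\bar a=a(x')_+$. Put $v_j=\lambda_j(x')_+$, and let $J_i$ be the set of layers whose path entry is owned by machine $i$. Since $K_i\subseteq P$ and projection is nonexpansive,

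$$
\mathrm{dist}(\widehat x,K_i)\ge\max\{\tau,\mathrm{dist}(x',K_i)\},\qquad g(\widehat x)\ge-b\bar a-b\tau. \tag{13}
$$

Let $y$ be $x'$ minus its projection onto $K_i$. Then $v_j\le|\lambda_j(y)|$ for $j\in J_i$. If the guess is wrong, Lemma 2(b) therefore gives

$$
5\,\mathrm{dist}(x',K_i)^2\ge\sum_{j\in J_i}v_j^2,\qquad\sum_jv_j\ge\frac{\bar a}4. \tag{14}
$$

### C1. Proof of Theorem 4

Use the smooth components and $b=3\mu N$, so that $g$ is $\mu$-strongly convex. Suppose the guess is wrong. By (14) and Cauchy–Schwarz, $\sum_i\mathrm{dist}(x',K_i)^2\ge\bar a^2/(80N)$. With (13),

$$
F(\widehat x)\ge\frac{L\bar a^2}{320\,nN}-b\bar a+\frac{L\tau^2}4-b\tau\ge-\frac{81\,nNb^2}L\ge-\frac b8 .
$$

The last step uses $N^2\le L/(2025\,n\mu)$. Since $F^\star/2\le-b/4$, we obtain

$$
F(\widehat x)-F^\star>\tfrac12\big(F(0)-F^\star\big)\ge b/4. \tag{15}
$$

So $\widehat x$ misses the goal. $\blacksquare$

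### C2. Proof of Theorem 6

Take the instance of C1 with $\mu=4\varepsilon/R^2$. The assumption on $N$ is then that of Theorem 4. Replace $F(x)$ by $s^2F(x/s)$ with $s^2=R^2/(3N)$. The components remain $L$-smooth, and (12) gives $\|x^\star\|\le R$. By (15), a wrong guess implies a gap larger than $s^2b/4=\varepsilon$. $\blacksquare$

### C3. Proof of Theorem 7

Use the Lipschitz components and $b=G/(32\sqrt{nN})$. The owners along the path are independent, and $\mathbb E|J_i|\le3N/(2n)$. By a Chernoff bound, all $|J_i|$ are at most $3N/n$, except with probability $ne^{-N/(2n)}\le1/100$.

On this event, a wrong guess and (14) give

$$
\frac Gn\sum_i\mathrm{dist}(x',K_i)\ge\frac Gn\cdot\frac{\bar a/4}{\sqrt{15N/n}}\ge2b\bar a .
$$

With (13), $F(\widehat x)\ge b\bar a+G\tau/2-b\bar a-b\tau\ge0$. The gap is then at least $b/2$.

Replace $F(x)$ by $sF(x/s)$ with $s=4\varepsilon/b$. The components remain $G$-Lipschitz, and the gap after a wrong guess is at least $2\varepsilon$. The strong convexity constant of the regularizer is

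$$
\frac b{3Ns}=\frac{G^2}{12288\,nN^2\varepsilon},
$$

which is at least $\mu$ under the assumption for Case 3. By (12), the minimizer has norm at most

$$
s\sqrt{3N}\le\frac{222\,\varepsilon N\sqrt n}G,
$$

which is at most $R$ under the assumption for Case 4. A protocol that solves the case thus guesses correctly with probability at least $2/3-1/100>0.55$. $\blacksquare$

## Appendix D. Proofs of the Remaining Statements

### D1. Proof of Corollary 8

Let $w=2\lfloor n/2\rfloor/n\ge2/3$. Take a two-machine instance $(f_1,f_2,g)$ with constant $wL$ or $wG$. Give $f_1/w$ to $\lfloor n/2\rfloor$ machines and $f_2/w$ to $\lfloor n/2\rfloor$ others. Give the zero function to the remaining machine, if there is one.

This is an $n$-machine instance with the same objective. One round on it is simulated by two calls with replies of $nB$ bits. Now apply Theorems 4, 6 and 7 with two machines. $\blacksquare$

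### D2. Proof of Proposition 9

We use two published facts.

- Every convex body in $\mathbb R^k$ has a $k$-self-concordant barrier (Nesterov and Nemirovskii, 1994; Lee and Yue, 2021).
- Suppose a convex body has a $\nu$-self-concordant barrier and lies between $p+Z$ and $p+3Z$, where $Z$ is a symmetric convex body. Started at $p$, the barrier method minimizes a linear function to relative accuracy $\epsilon$ in $O(\sqrt\nu\log(\nu/\epsilon))$ Newton steps (Renegar, 2001, Section 2.4).

Let $h_i=f_i+g-f_i(0)-g(0)$. Machine $i$ chooses a $(d+1)$-self-concordant barrier for

$$
\{(x,s_i):\ \|x\|\le R,\ \ h_i(x)\le s_i\le3GR\}.
$$

The sum of these barriers has $\nu=n(d+1)$. Its domain satisfies the second fact with

$$
p=(0,2GR,\dots,2GR),\qquad Z=\{\|x\|\le R\}\times[-GR,GR]^n .
$$

The coordinator minimizes $\frac1n\sum_is_i$ to relative accuracy $\varepsilon/(4GR)$. Each Newton step needs one gradient and one Hessian from each machine. $\blacksquare$

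### D3. Proof of Corollary 10

Fix a constant $H$ with $1/(2H+2)<\delta$, and choose $\ell$ as in A1. Then $\rho=O(\log d)$, and $N=\ell^H\ge d^{1/2-\delta}$ for large $d$. Each $K_i$ is defined by at most $4M2^\rho=d^{O(1)}$ inequalities, each of norm $O(\sqrt d)$.

Give machine $i$ the loss $\lambda(x)_+$ for each of its inequalities, together with the loss $(1-a(x))_+$. Pad the lists with zero losses to equal length. By Lemma 2(a), all the losses vanish at $x^\circ$. By Lemma 2(b), at any $x$ with $\beta(z_N)\,o(x)\le0$ they sum to at least

$$
\frac{a(x)_+}4+(1-a(x))_+\ge\frac14 .
$$

Rescale $x$ by $\sqrt{3N}$, normalize the losses, and average. This reduces the separation $1/4$ only by a factor $d^{O(1)}$. Lemma 3 gives the bound on calls, and the simulation in D1 gives the bound on rounds. $\blacksquare$
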